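\documentclass[a4paper, reqno, 11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\PD}{\mathcal{P}}
\newcommand{\ND}{\mathcal{N}}

\begin{document}

\title[R\'enyi divergences between Cauchy distributions]{Metrization and Hilbert embedding of R\'enyi divergences between Cauchy distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that, for every finite order $q>0$, the $\alpha$-th power of the R\'enyi divergence between Cauchy distributions is a metric exactly when $0<\alpha\le 1/2$, and that its square root embeds isometrically into a Hilbert space exactly when $q\ge1$.
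Both statements hold for the harmonic measures of real and complex hyperbolic spaces of every dimension.
For quaternionic and octonionic hyperbolic spaces the first statement persists, but no power embeds.
On each of these families we also characterize, by an integral formula for $f$, the $f$-divergences whose square roots are Hilbertian metrics.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The divergences that arise in probability and statistics are rarely metrics.
The Kullback-Leibler divergence (KLD) and the R\'enyi divergences, for example, govern the error exponents of hypothesis testing (\cite{vEH}), but they violate the triangle inequality and are in general asymmetric.
A standard remedy is to take a fractional power (\cite{KOV}).
The best outcome is a {\it Hilbertian} metric, that is, one which embeds isometrically into a Hilbert space.
Such a metric also yields positive-definite kernels, by Schoenberg's theorem \cite{Schoenberg}.

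For the Jensen-Shannon divergence (JSD) the situation is understood.
Its square root is a metric (\cite{ES}) and is Hilbertian (\cite{FT}).
Okamura \cite{Okamura} proved the conjecture of Os\'an, Bussandri, and Lamberti \cite{OBL} that no larger power is a metric.
He also considered the Cauchy family, on which all $f$-divergences are symmetric (\cite{NO,Verdu}).
There too he excluded all exponents above $1/2$, for convex $f$ of class $C^2$ near $1$ with $f''(1)>0$.
This leaves the converse question: which divergences between Cauchy distributions attain the exponent $1/2$, and which of the resulting metrics are Hilbertian?

For R\'enyi divergences, particular orders have been studied.
Nielsen \cite{Nielsen} showed that the square root of the KLD, which is the order $1$, is a metric on the Cauchy family.
Nielsen and Okamura \cite[Sections 6 and 7]{NO} showed that it is Hilbertian.
They also metrized the order $1/2$ by means of elliptic integrals and studied the geometry of that metric.

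The main aim of this paper is to answer both questions for all orders.
We prove that the square root of the R\'enyi divergence of order $q$ between Cauchy distributions is a metric for every $q>0$ (Theorem \ref{thm:metric}), and that it is Hilbertian if and only if $q\ge1$ (Theorem \ref{thm:main}).

The Cauchy distributions are the harmonic measures of the hyperbolic plane, and we work with the harmonic measures of an arbitrary rank one symmetric space of noncompact type.
The metric property holds on all of these spaces.
The embedding exists precisely when $q\ge1$ and the space is real or complex hyperbolic.
The closest earlier work in this setting is that of Faraut and Harzallah \cite{FH}.
They proved that the square root of the Riemannian distance on real and complex hyperbolic spaces is Hilbertian, which is our order $q=\infty$.
Their results also contain, in geometric form, the order $1$, the order $n/(n-1)$ on the real hyperbolic $n$-space, and the obstruction that comes from Kazhdan's property (T).
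Our theorem covers the whole interval $1\le q\le\infty$.
Equivalently, on real and complex hyperbolic spaces, every negative power of an unbounded positive spherical function is positive-definite.

We also treat $f$-divergences on the same families.
Theorem \ref{thm:f} describes all convex $f$ for which the square root is a Hilbertian metric, and is the counterpart of Fuglede's description \cite{Fuglede} of homogeneous Hilbertian metrics on the half-line.
Theorem \ref{thm:concave} gives a simple sufficient condition under which Okamura's bound $1/2$ is attained.
For instance, the square root of the weighted JSD is a metric for every weight, but is Hilbertian only for equal weights.

The metric property comes from a Riccati equation.
The embedding is harder, especially for orders slightly above $1$.
In the real case we show that the divergence then solves a Liouville-type equation with a positive-definite coefficient, so that the Picard iteration stays within the cone of negative-definite kernels.
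In the complex case we descend from infinite dimension.
A three-term recurrence then reaches all larger orders.
The special function identities that we need are collected in Appendix \ref{sec:app}.

\section{Framework}\label{sec:framework}

Let $X=H^n(\F)$ be the hyperbolic space over $\F\in\{\R,\C,\mathbb H,\mathbb O\}$, where $n\ge2$, and $n=2$ if $\F=\mathbb O$.
The sectional curvature is normalized to be $-1$ if $\F=\R$, and to range over $[-4,-1]$ otherwise.
Put
\[ d:=\dim_\R\F,\qquad m_1:=d(n-1),\qquad m_2:=d-1,\qquad m:=m_1+2m_2, \]
\[ \omega(t):=(\sinh t)^{m_1}(\sinh 2t)^{m_2},\qquad a(t):=\frac{\omega'(t)}{\omega(t)}=m_1\coth t+2m_2\coth 2t . \]
On functions of the distance $t$ from a point, the Laplacian is $\Delta h=h''+ah'$.
Hence a radial $C^2$ function satisfies $h=h(0)+I\Delta h$, where
\[ Ig(t):=\int_0^t\frac{1}{\omega(r)}\int_0^r g(u)\omega(u)\,du\,dr . \]
See \cite{Helgason,Koornwinder} for the standard facts in this section.

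For $z\in X$, let $P_z$ be the harmonic measure on the boundary sphere seen from $z$.
Fix $o\in X$.
The density of $P_z$ with respect to $P_o$ is the Poisson kernel $p_z(\xi)=\exp(-m\,b_\xi(z))$, where $b_\xi$ is the Busemann function vanishing at $o$.
It is harmonic in $z$, and $|\nabla b_\xi|=1$.
For $z\ne o$ it is a nonconstant real-analytic function of $\xi$.
We call $\{P_z\}_{z\in X}$ the {\it Cauchy family of $X$}.

If $\F=\R$ and $z=(\mu,\sigma)$ in the upper half-space, then $P_z$ has Lebesgue density proportional to
\[ \left(\frac{\sigma}{\sigma^2+|\xi-\mu|^2}\right)^{n-1},\qquad \xi\in\R^{n-1}. \]
Thus $H^2(\R)$ gives the usual Cauchy distributions.
For $n>2$ we obtain the M\"obius-invariant Cauchy family of \cite{KM}, which differs from the multivariate $t$-family with one degree of freedom.

For a continuous function $f$ on $(0,\infty)$, let
\[ D_f(P_z:P_w):=\int f\left(\frac{p_w}{p_z}\right)p_z\,dP_o . \]
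The isometries of $X$ preserve this quantity and act transitively on ordered pairs at a given distance.
So it is a continuous function $D_f(t)$ of $t=\mathrm{dist}(z,w)$ (cf. \cite{NO,NO26}), and $D_f=D_{f^*}$ for $f^*(u):=uf(1/u)$.
We identify a function of $t$ with the kernel that it defines on $X$.
If $f$ is of class $C^2$, then differentiating in $w$ gives
\begin{equation}\label{eq:basic}
\Delta D_f=m^2D_{u^2f''},\qquad D_f=f(1)+m^2\,I D_{u^2f''}.
\end{equation}

For $s\in\C$, let $\Phi_s:=D_{u^s}$.
These are the spherical functions of $X$.
They satisfy $\Phi_s=\Phi_{1-s}$ and $\Delta\Phi_s=m^2s(s-1)\Phi_s$.
We put $A_s:=m^2I\Phi_s$.
By \eqref{eq:basic},
\[ A_s=\frac{1-\Phi_s}{s(1-s)}\quad(s\neq0,1),\qquad A_0=D_{KL}. \]
The R\'enyi divergence of order $q$ is
\[ R_q:=\frac{\log\Phi_q}{q-1}\quad(0<q<\infty,\ q\ne1),\qquad R_1:=D_{KL},\qquad R_\infty:=\lim_{q\to\infty}R_q=mt . \]
When $z$ tends to infinity along a ray, $p_z\to0$ almost everywhere.
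By uniform integrability, $\Phi_s(t)\to0$ as $t\to\infty$ if $0<\mathrm{Re}\,s<1$.
Since $R_q$ is nondecreasing in $q$, it follows that $R_q(t)\to\infty$ for every $q$.

Let $\PD$ be the cone of continuous real functions of $t$ that are positive-definite kernels on $X$.
Let $\ND$ be the cone of continuous real functions $h$ with $h(0)=0$ such that $\sum_{i,j}c_ic_jh(\mathrm{dist}(z_i,z_j))\le0$ for all finite families of points $z_i$ and reals $c_i$ with $\sum_ic_i=0$.
Both cones are closed under pointwise limits that are continuous, and $\PD$ is closed under products.
We use three further known results.

\smallskip
\noindent(K1) (\cite{Schoenberg}, \cite[Chapter 3]{BCR})
Let $h$ be continuous with $h(0)=0$.
Then $h\in\ND$ if and only if $h\ge 0$ and $\sqrt h$ is a Hilbertian pseudometric, if and only if $e^{-\varepsilon h}\in\PD$ for all $\varepsilon>0$.
If $h\in\ND$, then $\log(1+h)\in\ND$ and $h^\beta\in\ND$ for $0<\beta\le1$.
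If $g\in\PD$, then $g(0)-g\in\ND$.

\smallskip
\noindent(K2) (The Bochner-Godement theorem \cite[Chapter 9]{Wolf} and Kostant's theorem \cite{Kostant,FK})
Let $s_0:=0$ for $\F=\R,\C$, let $s_0:=1/(2n+1)$ for $\F=\mathbb H$, and let $s_0:=3/11$ for $\F=\mathbb O$.
Put
\[ \Sigma:=[s_0,1/2]\cup\{1/2+i\tau:\tau\ge0\}. \]
Then $\PD$ consists of the functions $\int\Phi_s\,\Lambda(ds)$, where $\Lambda$ is a finite positive measure on $\Sigma\cup\{0\}$.

\smallskip
\noindent(K3) (The Paley-Wiener theorem \cite[Chapter IV, Section 7]{Helgason})
For every even $\chi\in C_c^\infty(\R)$, there is an even $g\in C_c^\infty(\R)$ such that
\[ \int_0^\infty g(t)\Phi_{1/2+i\tau}(t)\omega(t)\,dt=\int_\R\chi(r)e^{i\tau r}\,dr,\qquad\tau\in\R. \]

\section{Metrization of R\'enyi divergences and $f$-divergences}\label{sec:metric}

In this section $\F$ and $n$ are arbitrary.
We start from an elementary criterion, whose necessity part is the argument of \cite{Okamura}.

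\begin{Lem}\label{lem:crit}
Let $h\in C^1[0,\infty)$ with $h(0)=0$.
Assume that $v(t):=h'(t)/t$ is positive, nonincreasing and bounded on $(0,\infty)$.
Then, for $\alpha>0$, $h^\alpha$ is a metric on $X$ if and only if $\alpha\le1/2$.
\end{Lem}

\begin{proof}
The function $h$ is strictly increasing, and $h(t)/t^2=\int_0^1u\,v(ut)\,du$ is nonincreasing.
If $\alpha\le1/2$, then $h(t)^\alpha/t$ is nonincreasing, so $h^\alpha$ is subadditive and defines a metric.
Conversely, three equally spaced points on a geodesic give $h(2t)^\alpha\le2h(t)^\alpha$.
Since $h(2t)/h(t)\to4$ as $t\to0$, this forces $\alpha\le1/2$.
\end{proof}

\begin{Thm}\label{thm:metric}
Let $0<q<\infty$ and $\alpha>0$.
Then $R_q^{\alpha}$ is a metric on the Cauchy family of $H^n(\F)$ if and only if $\alpha\le1/2$.
\end{Thm}

\begin{proof}
Let $y:=R_q'$ and $v:=y/t$.
Both $R_q$ and $v$ extend to smooth even functions of $t$.
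By \eqref{eq:basic}, for every $q$ including $q=1$,
\begin{equation}\label{eq:riccati}
y'+ay+(q-1)y^2=qm^2 .
\end{equation}
Since $\Phi_q'=(q-1)y\Phi_q$, this reads $(\omega\Phi_qy)'=qm^2\omega\Phi_q$.
Hence $y>0$ for $t>0$.
Substituting $y=tv$ in \eqref{eq:riccati} and differentiating, we obtain
\[ tv''+\bigl(2+ta+2(q-1)ty\bigr)v'=-v\bigl((ta)'+2(q-1)y\bigr), \]
that is,
\[ \bigl(t^2\omega\,\Phi_q^2\,v'\bigr)'=-\omega\,\Phi_q^2\,y\,\bigl((ta)'+2(q-1)y\bigr). \]
So $v'<0$ on $(0,\infty)$, and Lemma \ref{lem:crit} applies, once we show that
\begin{equation}\label{eq:wts}
2(1-q)y<(ta)',\qquad t>0 .
\end{equation}

Let $\eta_0(t):=\frac{m_1}{2}\tanh\frac t2+m_2\tanh t$.
Since
\[ (t\coth t)'=\coth t-\frac{t}{\sinh^2t}>\coth t-\frac1{\sinh t}=\tanh\frac t2, \]
we have $(ta)'>2\eta_0>0$.
This proves \eqref{eq:wts} for $q\ge1$.

For $q<1$, it suffices to show that $\eta:=(1-q)y$ is smaller than $\eta_0$.
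By \eqref{eq:riccati},
\[ \eta'+\eta(a-\eta)=q(1-q)m^2\le m^2/4. \]
On the other hand, $a-\eta_0=\frac{m_1}{2}\coth\frac t2+m_2\coth t$, so the Cauchy-Schwarz inequality gives $\eta_0(a-\eta_0)\ge m^2/4$.
As $\eta_0'>0$, the difference $\delta:=\eta_0-\eta$ satisfies
\[ \delta'+(a-\eta-\eta_0)\delta>0 . \]
Therefore $\omega\delta\exp(-\int_0^t(\eta+\eta_0))$ is strictly increasing.
It vanishes at $0$, so $\delta>0$.
\end{proof}

The case $q=1$ yields a converse of \cite[Theorem 4.2]{Okamura} for a class of generators.

\begin{Thm}\label{thm:concave}
Let $f\in C^2(0,\infty)$ be convex with $f(1)=0$ and $f''(1)>0$, and assume that $u^2f''(u)$ is concave.
Then, for $\alpha>0$, $D_f^\alpha$ is a metric on the Cauchy family of $H^n(\F)$ if and only if $\alpha\le1/2$.
\end{Thm}

\begin{proof}
By \eqref{eq:basic}, $D_\chi$ is nonincreasing in $t$ for every smooth concave $\chi$.
By locally uniform approximation, this holds for every concave $\chi$.
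Take $\chi:=u^2f''$, which is positive.
Then
\[ \frac{D_f'(t)}{D_{KL}'(t)}=\frac{\int_0^tD_\chi(r)\omega(r)\,dr}{\int_0^t\omega(r)\,dr} \]
is positive and nonincreasing, and tends to $f''(1)$ as $t\to0$.
By the preceding proof, $D_{KL}$ satisfies the assumptions of Lemma \ref{lem:crit}.
Hence so does $D_f$.
\end{proof}

\section{Hilbert embedding of $f$-divergences}\label{sec:f}

We still allow arbitrary $\F$ and $n$.
The following is a form of the L\'evy-Khinchin formula of Faraut and Harzallah \cite{FH}.
We include a proof in our normalization.

\begin{Prop}\label{prop:LK}
The cone $\ND$ consists of the functions $h=\int_\Sigma A_s\,\Lambda(ds)$, where $\Lambda$ is a positive measure on $\Sigma$ such that
\begin{equation}\label{eq:int}
\int_\Sigma\frac{\Lambda(ds)}{1+|s|^2}<\infty .
\end{equation}
For any such representation,
\begin{equation}\label{eq:KLmax}
\sup_{t>0}\frac{h(t)}{D_{KL}(t)}\le\Lambda(\Sigma)\le\liminf_{t\to0}\frac{h(t)}{D_{KL}(t)} .
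\end{equation}
If $\F=\mathbb H$ or $\mathbb O$, then every $h\in\ND$ is bounded.
\end{Prop}

\begin{proof}
For $s\in\Sigma\setminus\{0\}$, we have $s(1-s)>0$, $\Phi_s\in\PD$ and $|\Phi_s|\le1$.
So $A_s\in\ND$, and
\begin{equation}\label{eq:Abound}
0\le A_s\le\min\left\{D_{KL},\frac{2}{s(1-s)}\right\}.
\end{equation}
If $0\in\Sigma$, then also $A_0=\lim_{s\downarrow0}A_s\in\ND$.
Hence the integral belongs to $\ND$ under \eqref{eq:int}, and it is bounded if $s_0>0$.
The first inequality in \eqref{eq:KLmax} follows from \eqref{eq:Abound}.
The second follows from Fatou's lemma, since $A_s(t)/A_0(t)\to1$ as $t\to0$.

Conversely, let $h\in\ND$.
By (K1) and (K2), there are positive measures $\Lambda_\varepsilon$ with
\[ \int_\Sigma A_s\,\Lambda_\varepsilon(ds)=\frac{1-e^{-\varepsilon h}}{\varepsilon}\le h,\qquad\varepsilon>0 . \]
For $\delta>0$, the function $M_\delta(s):=\delta^{-1}\int_0^\delta A_s(t)\,dt$ is continuous and positive on $\Sigma$.
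Let $\gamma_t$ be the image of the measure $\sqrt{p_z}\,P_o$ under $\log p_z$, where $\mathrm{dist}(o,z)=t$.
Then
\begin{equation}\label{eq:fourier}
\Phi_{1/2+i\tau}(t)=\int_{[-mt,mt]}e^{i\tau r}\gamma_t(dr).
\end{equation}
For $t>0$ the measure $\gamma_t$ is absolutely continuous, because $p_z$ is analytic and nonconstant.
By the Riemann-Lebesgue lemma, $|s|^2M_\delta(s)\to1$ as $|s|\to\infty$ in $\Sigma$.
In particular, $M_1$ is comparable to $(1+|s|^2)^{-1}$, and $M_1\le2M_\delta$ outside some compact set $K_\delta$.

The measure $M_1\Lambda_\varepsilon$ has total mass at most $\int_0^1h$.
Its mass outside $K_\delta$ is at most $2\delta^{-1}\int_0^\delta h$, which tends to $0$ with $\delta$.
So, along a sequence $\varepsilon\to0$, these measures converge weakly to a finite measure, which we write as $M_1\Lambda$.
Then $\Lambda$ satisfies \eqref{eq:int}.
Since $s\mapsto A_s(t)/M_1(s)$ is bounded and continuous, $h(t)=\int A_s(t)\Lambda(ds)$.
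\end{proof}

For $u>0$, let
\[ f_s(u):=\frac{(1-u^s)(1-u^{1-s})}{s(1-s)}\quad(s\in\Sigma\setminus\{0\}),\qquad f_0(u):=(u-1)\log u . \]

\begin{Thm}\label{thm:f}
Let $f$ be a convex function on $(0,\infty)$ with $f(1)=0$.
Then $\sqrt{D_f}$ is a Hilbertian metric on the Cauchy family of $H^n(\F)$ if and only if
\begin{equation}\label{eq:rep}
f(u)+uf(1/u)=\int_\Sigma f_s(u)\,\Lambda(ds),\qquad u>0,
\end{equation}
for a nonzero positive measure $\Lambda$ satisfying \eqref{eq:int}.
In this case $D_f=\int_\Sigma A_s\,\Lambda(ds)$.
In particular, the class of such $f$ is the same for all $H^n(\R)$ and $H^n(\C)$.
\end{Thm}

\begin{proof}
We have $f_s^*=f_s$, $D_{f_s}=2A_s$, and $f_s(u)>0$ for $u\ne1$.
Thus \eqref{eq:rep} implies that $D_f=\int A_s\,\Lambda(ds)$.
This function belongs to $\ND$ and is positive for $t>0$.

Conversely, assume that $\sqrt{D_f}$ is a Hilbertian metric, and write $D_f=\int A_s\,\Lambda(ds)$ by Proposition \ref{prop:LK}.
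Clearly $\Lambda\ne0$.
Since $(1+|s|^2)f_s(u)$ is bounded for $s\in\Sigma$ and $u$ in a compact set, the function $k:=f+f^*-\int f_s\,\Lambda(ds)$ is continuous.
It satisfies $k^*=k$ and $D_k=0$.
Hence $K(r):=e^{-r/2}k(e^r)$ is even, and $\int K\,d\gamma_t=D_k(t)=0$ for all $t$.

Let $\chi$ and $g$ be as in (K3).
By \eqref{eq:fourier}, the compactly supported measures $\int_0^\infty g(t)\omega(t)\gamma_t\,dt$ and $\chi(r)\,dr$ have the same Fourier transform, so they coincide.
Therefore $\int K\chi\,dr=0$ for every even $\chi\in C_c^\infty(\R)$, and $K=0$.
\end{proof}

For $0<\theta<1$, the weighted JSD is
\[ D_{JS,\theta}(P:Q):=(1-\theta)D_{KL}(P:M)+\theta D_{KL}(Q:M),\qquad M:=(1-\theta)P+\theta Q . \]

\begin{Cor}
On the Cauchy family of $H^n(\F)$, $\sqrt{D_{JS,\theta}}$ is a metric for every $\theta\in(0,1)$.
It is Hilbertian if and only if $\theta=1/2$.
\end{Cor}

\begin{proof}
The generator satisfies $u^2f''(u)=\theta(1-\theta)u/(\theta u+1-\theta)$, so Theorem \ref{thm:concave} applies.
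The embedding for $\theta=1/2$ is that of \cite{FT}.

Assume that \eqref{eq:rep} holds.
By \eqref{eq:KLmax}, $\Lambda(\Sigma)\le f''(1)<\infty$.
We may therefore differentiate \eqref{eq:rep} twice, using $f_s''(u)=u^{s-2}+u^{-s-1}$.
Multiplying by $u^{3/2}$ and putting $u=e^r$ and $r_0:=\log\frac{\theta}{1-\theta}$, we get
\[ \frac{\sqrt{\theta(1-\theta)}}{4}\left(\operatorname{sech}\frac{r+r_0}2+\operatorname{sech}\frac{r-r_0}2\right)=\int_\Sigma\cosh\bigl((s-\tfrac12)r\bigr)\,\Lambda(ds). \]
The left side is bounded, so $\Lambda$ gives no mass to $[0,1/2)$.
Hence the left side is a positive-definite function on $\R$.
Its Fourier transform is a positive multiple of $\cos(r_0\tau)/\cosh(\pi\tau)$, which is nonnegative only if $r_0=0$.
\end{proof}

\begin{Rem}
If $\mathrm{Re}\,s=1/2$, then $f_s(u)=|1-u^s|^2/|s|^2$.
These are the generators in \cite{Fuglede}, and they give Hilbertian metrics on all probability measures.
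The additional generators available on Cauchy families come from the segment $[s_0,1/2)$.
\end{Rem}

\section{Hilbert embedding of R\'enyi divergences}\label{sec:renyi}

We now come to the main theorem.

\begin{Thm}\label{thm:main}
Let $0<q\le\infty$, and consider the Cauchy family of $H^n(\F)$.\\
{\rm(i)} If $\F=\R$ or $\C$, then $\sqrt{R_q}$ is a Hilbertian metric if and only if $q\ge1$.\\
{\rm(ii)} If $\F=\mathbb H$ or $\mathbb O$, then no positive power of $R_q$ is a Hilbertian metric.
\end{Thm}

\begin{proof}
Since $R_q$ is unbounded, (ii) follows from Proposition \ref{prop:LK}.
If $q<1$, then \eqref{eq:riccati} gives
\[ R_q=qD_{KL}+(1-q)I(y^2). \]
So $R_q/D_{KL}$ is larger than $q$ for $t>0$ and tends to $q$ as $t\to0$.
By \eqref{eq:KLmax}, $R_q\notin\ND$.

It remains to show that $R_q\in\ND$ when $\F\in\{\R,\C\}$ and $1<q<\infty$.
The orders $1$ and $\infty$ then follow by taking limits.
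Put
\[ x:=\cosh t,\qquad\varphi_\kappa(t):=\Phi_{-\kappa/m}(t)=\int e^{\kappa b_\xi(z)}P_o(d\xi),\quad t=\mathrm{dist}(o,z). \]
Then $\Delta\varphi_\kappa=\kappa(\kappa+m)\varphi_\kappa$ and $\Phi_q=\varphi_{m(q-1)}$.
So our goal is
\begin{equation}\label{eq:goal}
\log\varphi_\kappa\in\ND,\qquad\kappa>0 .
\end{equation}

Since $s_0=0$, (K2) and Proposition \ref{prop:LK} give
\begin{equation}\label{eq:tools}
\varphi_\kappa\in\PD\quad(-m\le\kappa\le0),\qquad Ig\in\ND\quad(g\in\PD).
\end{equation}
We also need the fact from \cite{FH} that $\log x\in\ND$.
Indeed, in the projective ball model,
\[ x^{-2\beta}=(1-|z|^2)^\beta(1-|w|^2)^\beta\,(1-\langle z,w\rangle)^{-\beta}(1-\langle w,z\rangle)^{-\beta}, \]
which is positive-definite for $\beta>0$ by the binomial series.

\medskip
{\it Step 1: $\F=\R$ and $0<\kappa\le1$.}
As $\varphi_1=x$, we may assume that $\kappa<1$.
Write $\varphi:=\varphi_\kappa$ and $\psi:=\log\varphi$.
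By Jensen's inequality, $\psi\ge0$.
Define
\[ W:=\varphi^2-\frac{(\varphi')^2}{\kappa^2}. \]
Then $W(0)=1$, and $W\ge0$ because $|\nabla b_\xi|=1$ implies $|\varphi'|\le\kappa\varphi$.
From $\Delta\psi=\kappa(\kappa+m)-(\psi')^2$ we obtain the Liouville-type equation
\begin{equation}\label{eq:liouville}
\Delta\psi=\kappa m+\kappa^2We^{-2\psi}.
\end{equation}

We claim that $W\in\PD$.
Let $\partial:=d/dx$, and let $\varphi^+_\lambda$ be the function $\varphi_\lambda$ of the space $H^{n+2}(\R)$.
We have $m=n-1$ and $(\varphi')^2=(x^2-1)(\partial\varphi)^2$.
By \eqref{eq:ode} and \eqref{eq:shift},
\begin{equation}\label{eq:W}
-\partial W=-\frac{2m}{\kappa^2}\,\partial\varphi\,(x\,\partial\varphi-\kappa\varphi)
=\frac{2m(1-\kappa)(\kappa+m)}{n^2}\,\varphi^+_{\kappa-1}\varphi^+_{\kappa-2}.
\end{equation}
By \eqref{eq:tools} for $H^{n+2}(\R)$, the right side is positive-definite on that space.
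By (K2), it is the integral of $\varphi^+_{\lambda-1}$ against a finite positive measure on the set of $\lambda\in[-m/2,1]\cup\{-m/2-i\tau:\tau\ge0\}$.
The first identity in \eqref{eq:shift} gives
\[ \int_1^x\varphi^+_{\lambda-1}\,dx=\frac{n(\varphi_\lambda-1)}{\lambda(\lambda+m)}=\frac{n}{m^2}A_{-\lambda/m}, \]
and the two outer terms also agree at $\lambda=0$ by continuity.
Integrating \eqref{eq:W}, we thus find a finite positive measure $\Lambda$ with
\[ \int_{[-1/m,0]\cup\Sigma}A_s\,\Lambda(ds)=1-W\le1 . \]
Every $A_s$ in this integral is nonnegative.
Let $t\to\infty$.
For $s\le0$ we have $\Phi_s\ge1$, so $A_s\ge D_{KL}\to\infty$.
For $s\in\Sigma\setminus\{0\}$ we have $A_s\to1/(s(1-s))$.
By Fatou's lemma, $\Lambda([-1/m,0])=0$ and $c:=\int\frac{\Lambda(ds)}{s(1-s)}\le1$.
Hence
\[ W=1-c+\int_{\Sigma\setminus\{0\}}\Phi_s\,\frac{\Lambda(ds)}{s(1-s)}\in\PD, \]
as claimed.
In particular, $0\le W\le1$.

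Now define
\[ \psi_0:=0,\qquad\psi_{j+1}:=I\bigl(\kappa m+\kappa^2We^{-2\psi_j}\bigr). \]
If $\psi_j\in\ND$, then $We^{-2\psi_j}\in\PD$ by (K1), so $\psi_{j+1}\in\ND$ by \eqref{eq:tools}.
Thus every $\psi_j$ belongs to $\ND$ and is nonnegative.
By \eqref{eq:liouville}, $\psi$ is a fixed point of this iteration.
Since $\omega$ is increasing,
\[ |\psi_{j+1}(t)-\psi(t)|\le2\int_0^t\!\int_0^r|\psi_j(u)-\psi(u)|\,du\,dr . \]
It follows that
\[ |\psi_j(t)-\psi(t)|\le\frac{2^jt^{2j}}{(2j)!}\max_{[0,t]}\psi\longrightarrow0 . \]
Hence $\psi\in\ND$.

\medskip
{\it Step 2: $\F=\C$ and $0<\kappa\le2$.}
Let $\nu:=\kappa/2$ and $T:=\tanh^2t$.
For $j\ge n$, put
\[ F_j:={}_2F_1(-\nu,-\nu;j;T),\qquad G_j:=(1-T)\,{}_2F_1(1-\nu,1-\nu;j;T). \]
By \eqref{eq:hyp}, these are the functions $x^{-\kappa}\varphi_\kappa$ and $x^{-\kappa}\varphi_{\kappa-2}$ of the space $H^j(\C)$.
By \eqref{eq:tools}, $G_j$ is positive-definite on $H^j(\C)$, and hence on its totally geodesic subspace $X$.
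As $G_j=1$ at $t=0$, we get $1-G_j\in\ND$.
By \eqref{eq:contig},
\[ F_j-1=(1+\beta_j)(F_{j+1}-1)+\beta_j(1-G_{j+1}),\qquad\beta_j:=\frac{\nu^2}{j(j+2\nu)} . \]
Iterating this identity, we see that
\[ (F_n-1)-(F_J-1)\prod_{j=n}^{J-1}(1+\beta_j)\in\ND,\qquad J>n . \]
The product is bounded in $J$.
Moreover $|(-\nu)_k|\le k!$ and $(J)_k\ge J\,k!$ for $k\ge1$, so $0\le F_J-1\le T/(J(1-T))$.
Letting $J\to\infty$, we obtain $F_n-1\in\ND$.
By (K1),
\[ \log\varphi_\kappa=\kappa\log x+\log\bigl(1+(F_n-1)\bigr)\in\ND . \]

\medskip
{\it Step 3: all $\kappa>0$.}
Recall that $d=1$ for $\F=\R$ and $d=2$ for $\F=\C$.
We prove the stronger statement
\begin{equation}\label{eq:ind}
\log\varphi_\kappa\in\ND\quad\text{and}\quad\rho_\kappa:=\frac{\varphi_{\kappa-d}}{\varphi_\kappa}\in\PD .
\end{equation}
For $0<\kappa\le d$, the first part was shown in Steps 1 and 2.
It implies $1/\varphi_\kappa\in\PD$.
Also $\varphi_{\kappa-d}\in\PD$ by \eqref{eq:tools}, since $d\le m$.
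This gives the second part.

Assume that \eqref{eq:ind} holds for some $\kappa>0$.
By \eqref{eq:rec},
\[ x^d\varphi_\kappa=c_+\varphi_{\kappa+d}+c_0\varphi_\kappa+c_-\varphi_{\kappa-d}, \]
where $c_\pm>0$, $c_0\ge0$ and $c_++c_0+c_-=1$.
The function $g:=x^{-d}(c_0+c_-\rho_\kappa)$ belongs to $\PD$, and $g(0)=1-c_+$.
Therefore
\[ -\log\rho_{\kappa+d}=\log\frac{x^d(1-g)}{c_+}=d\log x+\log\left(1+\frac{g(0)-g}{c_+}\right)\in\ND . \]
Hence $\rho_{\kappa+d}\in\PD$, and $\log\varphi_{\kappa+d}=\log\varphi_\kappa-\log\rho_{\kappa+d}\in\ND$.
So \eqref{eq:ind} holds for $\kappa+d$, and \eqref{eq:goal} follows by induction.
\end{proof}

\begin{Rem}
(i) Let $\F=\R$ or $\C$ and $1\le q<\infty$.
By (K1) and Theorems \ref{thm:metric} and \ref{thm:main}, $R_q^\alpha$ is a Hilbertian metric exactly for $0<\alpha\le1/2$, and $\exp(-\beta R_q)$ is a positive-definite kernel for every $\beta>0$.
Since R\'enyi divergences are additive, the same is true for product distributions with a fixed finite number of Cauchy factors.\\
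(ii) For $\F=\R,\C$ and $q<1$, Theorem \ref{thm:main} excludes an embedding of the square root.
We do not determine which smaller powers, if any, are Hilbertian.
\end{Rem}

\appendix
\section{On the identities for spherical functions}\label{sec:app}

The identities below are classical (see \cite{Koornwinder,Szego}).
We verify them in the form used above.

Let $\F=\R$.
As a function of $x=\cosh t$, $\varphi_\kappa$ is the unique solution of
\begin{equation}\label{eq:ode}
(x^2-1)\partial^2\varphi+nx\,\partial\varphi=\kappa(\kappa+n-1)\varphi
\end{equation}
that is regular at $x=1$ with value $1$.
Namely, $\varphi_\kappa={}_2F_1(-\kappa,\kappa+n-1;\frac n2;\frac{1-x}2)$.
Let $L^+:=(x^2-1)\partial^2+(n+2)x\partial$.
From \eqref{eq:ode} and its derivative,
\[ L^+\partial\varphi=(\kappa-1)(\kappa+n)\,\partial\varphi,\qquad
L^+(x\,\partial\varphi-\kappa\varphi)=(\kappa-2)(\kappa+n-1)(x\,\partial\varphi-\kappa\varphi). \]
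Comparing the values at $x=1$, we obtain, for all $\kappa\in\C$,
\begin{equation}\label{eq:shift}
\partial\varphi_\kappa=\frac{\kappa(\kappa+n-1)}{n}\varphi^+_{\kappa-1},\qquad
x\,\partial\varphi_\kappa-\kappa\varphi_\kappa=\frac{\kappa(\kappa-1)}{n}\varphi^+_{\kappa-2}.
\end{equation}

Let $\F=\C$ and $\kappa=2\nu$.
In the variable $Z=x^2$, the equation for $\varphi_\kappa$ is
\[ Z(Z-1)\varphi_{ZZ}+((n+1)Z-1)\varphi_Z=\nu(\nu+n)\varphi. \]
Together with Pfaff's transformation, this gives
\begin{equation}\label{eq:hyp}
\varphi_{2\nu}={}_2F_1(-\nu,\nu+n;n;1-x^2)=x^{2\nu}\,{}_2F_1(-\nu,-\nu;n;T).
\end{equation}
In the notation of Step 2,
\begin{equation}\label{eq:contig}
F_j=(1+\beta_j)F_{j+1}-\beta_jG_{j+1}.
\end{equation}
Indeed, if $e_k$ is the coefficient of $T^k$ in $F_{j+1}$, then the coefficients in $F_j$ and $G_{j+1}$ are $e_k(1+k/j)$ and $e_k(1-k(j+2\nu)/\nu^2)$, respectively.

Finally, for $\F=\R,\C$ and $\kappa>0$,
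\begin{equation}\label{eq:rec}
x^d\varphi_\kappa=c_+\varphi_{\kappa+d}+c_0\varphi_\kappa+c_-\varphi_{\kappa-d},\qquad c_0:=1-c_+-c_-,
\end{equation}
where
\begin{align*}
c_+&=\frac{\kappa+n-1}{2\kappa+n-1},& c_-&=\frac{\kappa}{2\kappa+n-1}&&(\F=\R),\\
c_+&=\frac{(\nu+n)^2}{(2\nu+n)(2\nu+n+1)},& c_-&=\frac{\nu^2}{(2\nu+n-1)(2\nu+n)}&&(\F=\C).
\end{align*}
When $\kappa/d$ is a positive integer, this is the three-term recurrence for the Gegenbauer polynomials $C_\kappa^{((n-1)/2)}(x)$ or the Jacobi polynomials $P_\nu^{(n-1,0)}(2x^2-1)$, normalized to be $1$ at $x=1$ (\cite[Chapter IV]{Szego}).
The Taylor coefficients of both sides at $x=1$ are rational in $\kappa$, and both sides are analytic in $x\ge1$.
So \eqref{eq:rec} holds for all $\kappa>0$.
In the real case $c_0=0$.
In the complex case $c_+\le\frac{\nu+n}{2\nu+n}$ and $c_-\le\frac{\nu}{2\nu+n}$, so $c_0\ge0$.

\begin{thebibliography}{99}

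\bibitem{vEH} T. van Erven and P. Harremo\"es, R\'enyi divergence and Kullback-Leibler divergence, {\it IEEE Trans. Inform. Theory} 60 (2014), 3797--3820.

\bibitem{KOV} P. Kafka, F. \"Osterreicher, and I. Vincze, On powers of $f$-divergences defining a distance, {\it Studia Sci. Math. Hungar.} 26 (1991), 415--422.

\bibitem{Schoenberg} I. J. Schoenberg, Metric spaces and positive definite functions, {\it Trans. Amer. Math. Soc.} 44 (1938), 522--536.

\bibitem{ES} D. M. Endres and J. E. Schindelin, A new metric for probability distributions, {\it IEEE Trans. Inform. Theory} 49 (2003), 1858--1860.

\bibitem{FT} B. Fuglede and F. Tops{\o}e, Jensen-Shannon divergence and Hilbert space embedding, {\it Proc. IEEE Int. Symp. Inform. Theory} (2004), 31.

\bibitem{Okamura} K. Okamura, Metrization of powers of the Jensen-Shannon divergence, {\it Kybernetika} 61 (2025), 481--491; arXiv:2302.10070.

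\bibitem{OBL} T. M. Os\'an, D. G. Bussandri, and P. W. Lamberti, Monoparametric family of metrics derived from classical Jensen-Shannon divergence, {\it Physica A} 495 (2018), 336--344.

\bibitem{NO} F. Nielsen and K. Okamura, On $f$-divergences between Cauchy distributions, {\it IEEE Trans. Inform. Theory} 69 (2023), 3150--3171; section numbers refer to arXiv:2101.12459.

\bibitem{Verdu} S. Verd\'u, The Cauchy distribution in information theory, {\it Entropy} 25 (2023), 346.

\bibitem{Nielsen} F. Nielsen, On Voronoi diagrams and dual Delaunay complexes on the information-geometric Cauchy manifolds, arXiv:2006.07020 (2020).

\bibitem{FH} J. Faraut and K. Harzallah, Distances hilbertiennes invariantes sur un espace homog\`ene, {\it Ann. Inst. Fourier} 24 (1974), no. 3, 171--217.

\bibitem{Fuglede} B. Fuglede, Spirals in Hilbert space: with an application in information theory, {\it Expo. Math.} 23 (2005), 23--45.

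\bibitem{Helgason} S. Helgason, {\it Groups and Geometric Analysis}, Academic Press, 1984.

\bibitem{Koornwinder} T. H. Koornwinder, Jacobi functions and analysis on noncompact semisimple Lie groups, in {\it Special Functions: Group Theoretical Aspects and Applications}, Reidel, 1984, 1--85.

\bibitem{KM} S. Kato and P. McCullagh, Some properties of a Cauchy family on the sphere derived from the M\"obius transformations, {\it Bernoulli} 26 (2020), 3224--3248.

\bibitem{NO26} F. Nielsen and K. Okamura, Group invariance of $f$-divergences and the Fisher-Rao distance, arXiv:2606.25790 (2026).

\bibitem{BCR} C. Berg, J. P. R. Christensen, and P. Ressel, {\it Harmonic Analysis on Semigroups}, Springer, 1984.

\bibitem{Wolf} J. A. Wolf, {\it Harmonic Analysis on Commutative Spaces}, Amer. Math. Soc., 2007.

\bibitem{Kostant} B. Kostant, On the existence and irreducibility of certain series of representations, {\it Bull. Amer. Math. Soc.} 75 (1969), 627--642.

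\bibitem{FK} M. Flensted-Jensen and T. H. Koornwinder, Positive definite spherical functions on a non-compact, rank one symmetric space, in {\it Lecture Notes in Math.} 739, Springer, 1979, 249--282.

\bibitem{Szego} G. Szeg\H{o}, {\it Orthogonal Polynomials}, 4th ed., Amer. Math. Soc., 1975.

\end{thebibliography}
\end{document}
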